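# Multiquadric Moment Matching Is a Smoothed Cramér Distance: An Elementary Proof of Bellman Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning estimates the whole distribution of an agent's return, and it needs a distance between distributions that the Bellman update shrinks. Killingberg & Langseth (2023) proved that maximum mean discrepancy (MMD) with the multiquadric kernel is such a distance. Their proof, like the recent one by Debes & Tuytelaars, forms an auxiliary kernel and establishes its definiteness through completely monotonic or Bernstein functions. In this paper, we give a proof that needs neither the auxiliary kernel nor that theory. We observe that the multiquadric MMD is an $L^2$ distance between the distribution functions of noisy Gaussian projections. Contraction then follows by moving part of the noise into the reward and applying Jensen's inequality once. The proof is self-contained and gives the optimal factor $\sqrt\gamma$ for every bandwidth and in every dimension.

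## 1 Introduction

In reinforcement learning, an agent is judged by the discounted sum of the rewards it collects. Classical methods estimate the mean of this random sum, while distributional methods estimate its law (Bellemare et al., 2017). Both improve an estimate by repeatedly applying a Bellman operator. The usual justification is that the operator is a contraction, so that each application reduces the error by a fixed factor.

For distributions, this depends on how the error is measured. Moment-matching methods use the MMD of a kernel (Nguyen-Tang et al., 2021). With a homogeneous kernel such as $-\|\boldsymbol x-\boldsymbol y\|_2$, the discount factor can be pulled out of the kernel, and contraction is easy. The multiquadric kernel $-\sqrt{1+h^2\|\boldsymbol x-\boldsymbol y\|_2^2}$ is not homogeneous, because of the constant under the root. The main theorem of Killingberg & Langseth (2023, Theorem 3.2) is that contraction holds nevertheless.

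Our contribution is a simpler proof of that theorem. We read the constant under the root as the variance of a Gaussian noise added to the return. Discounting shrinks the return but leaves the noise unchanged, so after an update there is surplus noise. The surplus can be counted as part of the reward, where it does no harm.

## 2 Background

This section fixes the notation, reviews the existing proofs, and credits the ideas that we borrow.

### 2.1 Distributional Reinforcement Learning

Consider a Markov decision process with measurable state and action spaces $\mathcal S$ and $\mathcal A$, a discount factor $\gamma\in[0,1)$, and a fixed policy. One step from $(s,a)$ produces a random reward $R\in\mathbb R^d$, a next state $S'$, and a next action $A'$. These may be dependent. Scalar rewards are the case $d=1$.

A *value distribution* $\eta$ assigns to each pair $(s,a)$, measurably, a probability distribution $\eta(s,a)$ on $\mathbb R^d$. The distributional Bellman operator is

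$$(\mathcal T^\pi\eta)(s,a):=\operatorname{Law}(R+\gamma Z),\qquad\text{where } Z\sim\eta(S',A')\text{ given }(R,S',A'). \tag{1}$$

### 2.2 Moment-matching

Let $X,X'\sim\mu$ and $Y,Y'\sim\nu$ be independent. The squared MMD (Gretton et al., 2012) is

$$\operatorname{MMD}^2(\mu,\nu):=\mathbb E[k(X,X')]+\mathbb E[k(Y,Y')]-2\,\mathbb E[k(X,Y)]. \tag{2}$$

Throughout, $k$ is the multiquadric kernel (Hardy, 1971) with parameter $h>0$,

$$k(\boldsymbol x,\boldsymbol y)=-\sqrt{1+h^2\|\boldsymbol x-\boldsymbol y\|_2^2}.$$

The expectations in Equation 2 are finite exactly when $\mu$ and $\nu$ have finite first moments. We denote this class of distributions by $\mathcal P_1$. Value distributions are compared by

$$\operatorname{MMD}_\infty(\eta_1,\eta_2):=\sup_{s,a}\operatorname{MMD}\big(\eta_1(s,a),\eta_2(s,a)\big).$$

**The original proof** Killingberg & Langseth (2023) first invoke a reduction of Nguyen-Tang et al. (2021) from the Bellman operator to a single affine map. They express the slack in the required inequality as the squared MMD of a difference of two multiquadrics. They then compute derivatives of all orders to verify complete monotonicity, which implies that this difference is positive definite. A separate argument, using results of Micchelli (1986), Wendland (2004), and Székely & Rizzo (2013), shows that the MMD is a metric.

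**Later work** Debes & Tuytelaars (2026a) revisit the scaling inequality and state the factor $\sqrt\gamma$ for $\operatorname{MMD}_\infty$. The most economical earlier route known to us is that of Debes & Tuytelaars (2026c). They reduce contraction to conditional positive definiteness of a difference kernel. Schoenberg's theorem (Schoenberg, 1938) turns this into a condition on Bernstein functions, which in turn becomes an inequality between Lévy measures. They check that inequality on the Lévy density of $\sqrt{1+h^2t}-1$.

### 2.3 Cramér Distance, Slicing and Smoothing

The Cramér distance between two laws on $\mathbb R$ is the $L^2$ distance between their distribution functions. The Bellman operator is a $\sqrt\gamma$-contraction in it (Rowland et al., 2018; Bellemare et al., 2023, Proposition 4.20), and the last step of our proof is the calculation behind that fact. Its expression through mean absolute differences, Lemma 3.1 below, is classical. So is the extension to $\mathbb R^d$ by averaging over projections (Baringhaus & Franz, 2004; Székely & Rizzo, 2013).

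Averaging over projections is now called *slicing* (Nadjahi et al., 2020), and Debes & Tuytelaars (2026b) use it to lift Bellman contraction to vector rewards. Rakotomamonjy et al. (2021) combine slicing with Gaussian smoothing and show that the metric property is preserved. It is also a familiar idea in approximation theory that the multiquadric is a smoothed absolute value. To our knowledge, the new steps here are to identify the multiquadric MMD with a Gaussian-smoothed Cramér distance along Gaussian directions, and to derive its contraction by splitting the noise.

## 3 Theoretical Work

We establish the following properties of the multiquadric MMD:

1. It is a metric on $\mathcal P_1$.
2. The Bellman operator contracts $\operatorname{MMD}_\infty$ by the factor $\sqrt\gamma$.
3. No smaller factor holds for all decision processes.
4. Bellman iterates converge geometrically to the true value distribution.

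Properties 1 and 2 are Theorems 3.1 and 3.2 of Killingberg & Langseth (2023). We prove both in this section under the same numbers, and neither proof depends on the other. Properties 3 and 4 are routine complements, given in the appendix as Lemma A.1 and Corollary A.1.

Both theorems rest on one definition and two short lemmas.

**Definition 3.1.** Let $X\sim\mu$ and $N\sim\mathcal N(0,\tfrac12)$ be independent, where $\tfrac12$ is the variance. The *smoothed distribution function* of $\mu$ is

$$F_\mu(\boldsymbol w,t):=\mathbb P\big(\langle\boldsymbol w,X\rangle+N\le t\big),\qquad \boldsymbol w\in\mathbb R^d,\ t\in\mathbb R.$$

Since $N$ has a continuous distribution function, $F_\mu$ is continuous by dominated convergence.

**Lemma 3.1** (Cramér's identity). Let $U,U',V,V'$ be independent integrable real random variables, where $U,U'$ have distribution function $F$ and $V,V'$ have distribution function $G$. Then

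$$\mathbb E\big[\,2|U-V|-|U-U'|-|V-V'|\,\big]=2\int_{\mathbb R}(F-G)^2\,dt.$$

*Proof.* The number $|u-v|$ is the length of the set of $t$ for which exactly one of $u\le t$ and $v\le t$ holds. By Tonelli's theorem, $\mathbb E|U-V|=\int(F+G-2FG)\,dt$. Apply this to all three pairs, and note that

$$2(F+G-2FG)-(2F-2F^2)-(2G-2G^2)=2(F-G)^2. \qquad\square$$

**Lemma 3.2.** Let $W\sim\mathcal N(0,h^2I_d)$. For all $\mu,\nu\in\mathcal P_1$,

$$\operatorname{MMD}^2(\mu,\nu)=\sqrt{2\pi}\;\mathbb E\int_{\mathbb R}\big(F_\mu(W,t)-F_\nu(W,t)\big)^2\,dt. \tag{3}$$

*Proof.* Take $X,X',Y,Y'$ as in Equation 2, the vector $W$, and copies $N_1,\dots,N_4$ of $N$, all independent. Set

$$U=\langle W,X\rangle+N_1,\quad U'=\langle W,X'\rangle+N_2,\quad V=\langle W,Y\rangle+N_3,\quad V'=\langle W,Y'\rangle+N_4.$$

Given $X$ and $Y$, the difference $U-V$ is a centered Gaussian with variance $1+h^2\|X-Y\|_2^2$. Its standard deviation is therefore $-k(X,Y)$. The standard deviation of a centered Gaussian is $\sqrt{\pi/2}$ times its mean absolute value, so $-\mathbb E[k(X,Y)]=\sqrt{\pi/2}\;\mathbb E|U-V|$. The same holds for the other two pairs, and hence

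$$\operatorname{MMD}^2(\mu,\nu)=\sqrt{\pi/2}\;\mathbb E\big[\,2|U-V|-|U-U'|-|V-V'|\,\big].$$

Now condition on $W$ instead. The four variables are then independent and integrable. The distribution function of $U,U'$ is $F_\mu(W,\cdot)$, and that of $V,V'$ is $F_\nu(W,\cdot)$. Lemma 3.1 gives Equation 3. $\square$

Property 1 can be read off from this formula.

**Theorem 3.1.** The multiquadric MMD is a metric on $\mathcal P_1$.

*Proof.* By Equation 3, it is an $L^2$ norm of $F_\mu-F_\nu$. It is therefore non-negative and symmetric, and it satisfies the triangle inequality. If it vanishes, then $F_\mu=F_\nu$ almost everywhere, and by continuity everywhere. Thus $\langle\boldsymbol w,X\rangle+N$ and $\langle\boldsymbol w,Y\rangle+N$ have the same law for every $\boldsymbol w$, and

$$\mathbb E\big[e^{i\langle\boldsymbol w,X\rangle}\big]\,\mathbb E\big[e^{iN}\big]=\mathbb E\big[e^{i\langle\boldsymbol w,Y\rangle}\big]\,\mathbb E\big[e^{iN}\big].$$

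As $\mathbb E[e^{iN}]=e^{-1/4}\neq0$, the characteristic functions of $\mu$ and $\nu$ agree, so $\mu=\nu$. $\square$

We now come to the main theorem. Its only hypothesis is that the MMDs in it are defined.

**Theorem 3.2.** Let $\eta_1,\eta_2$ be value distributions such that $\eta_j$ and $\mathcal T^\pi\eta_j$ take values in $\mathcal P_1$ for $j=1,2$. Then for every $(s,a)$,

$$\operatorname{MMD}^2\big((\mathcal T^\pi\eta_1)(s,a),(\mathcal T^\pi\eta_2)(s,a)\big)\le\gamma\;\mathbb E\Big[\operatorname{MMD}^2\big(\eta_1(S',A'),\eta_2(S',A')\big)\Big]. \tag{4}$$

In particular,

$$\operatorname{MMD}_\infty(\mathcal T^\pi\eta_1,\mathcal T^\pi\eta_2)\le\sqrt\gamma\;\operatorname{MMD}_\infty(\eta_1,\eta_2).$$

*Proof.* If $\gamma=0$, then $\mathcal T^\pi\eta_1=\mathcal T^\pi\eta_2$, so assume $\gamma>0$. Fix $(s,a)$ and $\boldsymbol w$. Let $N,N'\sim\mathcal N(0,\frac12)$ be independent of each other and of the variables in Equation 1. Because $N$ has the same law as $\gamma N+\sqrt{1-\gamma^2}\,N'$, we have the equality in distribution

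$$\langle\boldsymbol w,R+\gamma Z\rangle+N\;\overset{D}{=}\;B+\gamma\big(\langle\boldsymbol w,Z\rangle+N\big),\qquad B:=\langle\boldsymbol w,R\rangle+\sqrt{1-\gamma^2}\,N'. \tag{5}$$

Conditioning the right-hand side on $(R,S',A',N')$ gives

$$F_{(\mathcal T^\pi\eta_j)(s,a)}(\boldsymbol w,t)=\mathbb E\Big[F_{\eta_j(S',A')}\Big(\boldsymbol w,\frac{t-B}{\gamma}\Big)\Big],\qquad j=1,2.$$

Define the random function $\Delta(t):=F_{\eta_1(S',A')}(\boldsymbol w,t)-F_{\eta_2(S',A')}(\boldsymbol w,t)$. By Jensen's inequality, Tonelli's theorem, and the substitution $t=B+\gamma u$,

$$
\begin{aligned}
\int_{\mathbb R}\Big(F_{(\mathcal T^\pi\eta_1)(s,a)}(\boldsymbol w,t)-F_{(\mathcal T^\pi\eta_2)(s,a)}(\boldsymbol w,t)\Big)^2dt
&=\int_{\mathbb R}\Big(\mathbb E\,\Delta\Big(\frac{t-B}{\gamma}\Big)\Big)^2dt\\
&\le\mathbb E\int_{\mathbb R}\Delta\Big(\frac{t-B}{\gamma}\Big)^2dt
=\gamma\;\mathbb E\int_{\mathbb R}\Delta(u)^2\,du.
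\end{aligned}
$$

Multiply by $\sqrt{2\pi}$ and integrate over $\boldsymbol w$ against $\mathcal N(0,h^2I_d)$. By Tonelli's theorem and Lemma 3.2, the result is Equation 4. Bounding the expectation by the supremum and taking square roots gives the last claim. $\square$

## 4 Discussion and Conclusions

We have proved the multiquadric contraction theorem by using twice the fact that a sum of independent Gaussians is Gaussian:

1. In Lemma 3.2, it shows that the multiquadric is a mean absolute difference.
2. In Equation 5, it shows that smoothing after a Bellman update is the same as smoothing first and then updating with a noisier reward.

Table 1 compares the argument with the earlier ones.

| Step | Killingberg & Langseth (2023) | Debes & Tuytelaars (2026c) | This paper |
|---|---|---|---|
| Source of positivity | Theorems linking complete monotonicity to definiteness | Schoenberg's theorem (sufficiency) | $(F-G)^2\ge0$ |
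| Calculation for the kernel | Derivatives of all orders | Lévy density and a bound on its rescaling | Adding variances |
| Random transitions | Cited reduction | Separate reduction theorem | The Jensen step in Theorem 3.2 |

Table 1: Ingredients of three proofs of the contraction theorem.

The proof also explains why the kernel contracts without being homogeneous. The factor $\sqrt\gamma$ is that of the Cramér distance, and it comes from the substitution $t=B+\gamma u$. The bandwidth $h$ and the dimension $d$ cannot affect it, because the inequality holds separately for each direction $\boldsymbol w$.

The argument is tailored to the square root in the multiquadric. It does not replace the criteria of Debes & Tuytelaars (2026c), which cover many other kernels and also give necessary conditions.

## A Proofs

Neither result below is used in Section 3.

**Lemma A.1.** The factor $\sqrt\gamma$ in Theorem 3.2 cannot be lowered, for any $h>0$ or $d\ge1$.

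*Proof.* Take one state, one action, and zero reward, and let $\eta_1=\delta_{\boldsymbol 0}$ and $\eta_2=\delta_{\boldsymbol z}$ with $\boldsymbol z\ne\boldsymbol 0$. By Equation 2,

$$\frac{\operatorname{MMD}_\infty^2(\mathcal T^\pi\eta_1,\mathcal T^\pi\eta_2)}{\operatorname{MMD}_\infty^2(\eta_1,\eta_2)}=\frac{\sqrt{1+\gamma^2h^2\|\boldsymbol z\|_2^2}-1}{\sqrt{1+h^2\|\boldsymbol z\|_2^2}-1},$$

which tends to $\gamma$ as $\|\boldsymbol z\|_2\to\infty$. $\square$

**Corollary A.1.** Suppose that $\mathbb E\|R\|_2\le r<\infty$ at every $(s,a)$. Let $\eta^\pi(s,a)$ be the law of the return $\sum_{n\ge0}\gamma^nR_n$ from $(s,a)$, and let $\mathcal B$ be the set of value distributions with uniformly bounded first moments. Then $\eta^\pi$ is the only fixed point of $\mathcal T^\pi$ in $\mathcal B$, and for all $\eta\in\mathcal B$ and $n\ge1$,

$$\operatorname{MMD}_\infty\big((\mathcal T^\pi)^n\eta,\eta^\pi\big)\le\gamma^{n/2}\operatorname{MMD}_\infty(\eta,\eta^\pi)<\infty.$$

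*Proof.* If the first moments of $\eta$ are at most $m$, then those of $\mathcal T^\pi\eta$ are at most $r+\gamma m$. Hence $\mathcal T^\pi$ maps $\mathcal B$ into itself. The first moments of $\eta^\pi$ are at most $r/(1-\gamma)$, and $\mathcal T^\pi\eta^\pi=\eta^\pi$ by the Markov property.

Since $1\le-k(\boldsymbol x,\boldsymbol y)\le1+h\|\boldsymbol x\|_2+h\|\boldsymbol y\|_2$, Equation 2 gives $\operatorname{MMD}^2(\mu,\nu)\le2h\,(\mathbb E\|X\|_2+\mathbb E\|Y\|_2)$. Thus $\operatorname{MMD}_\infty$ is finite on $\mathcal B$. Applying Theorem 3.2 $n$ times gives the stated bound. Any fixed point in $\mathcal B$ is therefore at distance zero from $\eta^\pi$, and equals it by Theorem 3.1. $\square$
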